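\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Geometry-free Risk Bounds in Private ERM:\\ The Optimal Price of Privacy for a Given Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for differentially private empirical risk minimization (DP-ERM) usually hold in the worst case over a geometry that is fixed in advance. We show that the private risk is controlled by the non-private learning curve of the instance itself. For arbitrary bounded convex losses in $d$ dimensions, one algorithm has excess risk $\tilde O(\min_s\{\Gamma_s+ds/(n\epsilon)^2\}+1/(n\epsilon))$, where $\Gamma_s$ is the generalization gap of bagging with $s$ samples on the given data. No norm, Lipschitz constant, smoothness or uniform convergence is assumed. At constant accuracy, the private sample complexity is therefore at most about the geometric mean of the dimension and the non-private sample complexity. The bound extends to population risk, and on an unconstrained domain $d$ can be replaced by the rank of the gradients. We prove a lower bound for every regular learning curve, showing that the better of this algorithm and the exponential mechanism is optimal up to logarithms. Finally, no mechanism that depends only on the empirical loss function, including the exponential mechanism with any regularizer, can attain the new bound.
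\end{abstract}

\section{Introduction}
A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) \cite{dmns} if
\[
\Pr[\mathcal M(\D)\in\mathcal O]\le e^{\epsilon}\Pr[\mathcal M(\D')\in\mathcal O]+\delta
\]
for all events $\mathcal O$ and all datasets $\D,\D'$ that differ in one record. Throughout, $\epsilon\le1$ and $0<\delta\le1/2$. In DP-ERM, such an algorithm receives $\D=(z_1,\dots,z_n)$ and approximately minimizes
\[
L(\theta;\D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i)
\]
over a convex set $\K\subseteq\R^d$. In the stochastic version the records are drawn from a distribution $\cP$, and the target is $L(\theta;\cP)=\E_{z\sim\cP}\ell(\theta;z)$. We identify a dataset with its empirical distribution. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2nd/\delta)$, and $\lesssim$ hides absolute constants.

Two rates frame the subject. For Lipschitz losses on the Euclidean ball the optimal excess risk is $\tilde\Theta(\sqrt d/(n\epsilon))$, while for general bounded convex losses the exponential mechanism gives $O(d/(n\epsilon))$ \cite{bst}. Rates between these have been obtained by fixing a norm and finding a strongly convex regularizer for it \cite{afkt,bgn,gllst}. Lee, Liu and Lu \cite{lll} showed that the regularized exponential mechanism adapts to low-rank gradients. They also proved a lower bound of order $\sqrt d/(n\epsilon)$ in every $\ell_p$ geometry, and pointed out that for $p>2$ the upper bounds are polynomially larger. These results share a basic concern: which property of a problem determines how much privacy costs?

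\subsection{The learning curve of an instance}
Our main result needs only the following assumption.

\begin{assumption}[Bounded Losses]\label{as:bounded}
The set $\K\subset\R^d$ is compact and convex, and each $\ell(\cdot;z):\K\to[0,M]$ is convex.
\end{assumption}

To measure non-private difficulty, run a learning rule on a random bag of $s$ records and average its output over the choice of the bag. This is bagging \cite{breiman}. We compare the true risk of the average with the mean training risk.

\begin{definition}[Bagging gap]\label{def:gap}
For a distribution $\cP$ and $B\sim\cP^s$, let
\[
\Gamma_s(\cP)=\sup_A\Big\{L\big(\E A(B);\cP\big)-\E L\big(A(B);B\big)\Big\},
\]
where $A$ ranges over bounded maps from bags to $\K$. We call $s\mapsto\Gamma_s(\cP)$ the \emph{learning curve} of $\cP$.
\end{definition}

The gap is nonnegative and affine invariant. It is at most the usual uniform deviation, and at most twice the Rademacher complexity of the gradients at a single point (Lemma~\ref{lem:gap}). It can be far smaller than the uniform deviation. On the Euclidean unit ball, $1$-Lipschitz losses have $\Gamma_s\le1/\sqrt s$, although uniform convergence can require $\Omega(d)$ samples \cite{feldman}.

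\subsection{Motivations}
A bound that holds for a whole geometry cannot tell an easy dataset from a hard one. It also leaves unclear why some geometries are expensive. The cause might be a feature of privacy, the absence of a good regularizer, or plain statistical difficulty.

\begin{quote}
\textbf{Question 1}: \emph{If a convex problem is easy to learn without privacy, can it be solved privately with about $\sqrt d$ samples, by an algorithm that is not told why it is easy?}
\end{quote}

Given a conversion from non-private to private guarantees, one wants to know whether it is the best possible. One also wants to know whether the sampling mechanisms of \cite{gll,gllst,lll} already achieve it.

\begin{quote}
\textbf{Question 2}: \emph{What is the optimal private risk for a given learning curve, and does the exponential mechanism attain it for some regularizer?}
\end{quote}

\subsection{Our contributions}
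\paragraph{Question 1:} The answer is yes.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bounded}, there is an $(\epsilon,\delta)$-DP algorithm such that, for every dataset $\D$ and with $\Lambda=\log(2nd)$,
\[
\E L(\theta^{priv};\D)-\inf_{\K}L(\cdot;\D)\lesssim
\min_{1\le s\le n}\Big\{\Lambda\,\Gamma_s(\D)+\Lambda^3\frac{Mds\log(1/\delta)}{n^2\epsilon^2}\Big\}
+\frac{\Lambda M\sqrt{\log(1/\delta)}}{n\epsilon}.
\]
\end{theorem}

For $M=1$, suppose that $s\le d/\alpha$ samples bring the bagging gap below $\alpha/\Lambda$. Then
\[
n=\tilde O\Big(\frac1\epsilon\sqrt{\frac{ds}{\alpha}}\Big)
\]
samples give private excess risk $O(\alpha)$. Theorem~\ref{thm:general} gives versions for population risk and for unconstrained problems, where the rank replaces $d$ and the Lipschitz constant enters only through a logarithm.

\paragraph{Question 2:} For every regular learning curve $r$, we show that the optimal excess risk over problems with $\Gamma_s\le r(s)$ is
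\[
\tilde\Theta\Big(\min\Big\{1,\ \frac d{n\epsilon},\ \inf_{s\ge1}\Big[r(s)+\frac{ds}{n^2\epsilon^2}\Big]\Big\}\Big)
\]
(Theorem~\ref{thm:lower}). This covers fast, slow and intermediate rates. Sampling from a function of the empirical loss does not attain it. Any such mechanism can need $\Omega(d)$ records even when the learning curve is identically zero (Theorem~\ref{thm:objective}). Table~\ref{tab} compares the upper bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Article & Convex losses that are & Excess risk, up to logarithms\\
\hline
\cite{bst} & bounded & $d/(n\epsilon)$\\
\hline
\cite{bst} & Lipschitz on the $\ell_2$ ball & $\sqrt d/(n\epsilon)$\\
\hline
\cite{bgn,gllst} & Lipschitz on the $\ell_p$ ball, $p\ge2$ & $d^{1-1/p}/(n\epsilon)$\\
\hline
\cite{sstt,llh,lll} & $\ell_2$-Lipschitz, unconstrained, rank $k$ & $GC\sqrt k/(n\epsilon)$\\
\hline
Theorem~\ref{thm:main} & bounded & $\min_s\{\Gamma_s+ds/(n\epsilon)^2\}+1/(n\epsilon)$\\
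\hline
Theorem~\ref{thm:general} & of bounded differences, unconstrained, rank $k$ & $\Gamma_s+ks/(n\epsilon)^2$\\
\hline
\end{tabular}
\caption{Upper bounds for private convex ERM. Here $G$ is the Lipschitz constant and $C$ bounds the norm of the minimizer.}\label{tab}
\end{table}

\subsection{Related work}
Our algorithm combines two known designs: the iterative localization of Feldman, Koren and Talwar \cite{fkt}, and subsample-and-aggregate \cite{nrs,smith}. The usual analysis of subsample-and-aggregate assumes that the solutions on different bags cluster, and it lets one record change its bag's solution arbitrarily. The resulting sample complexity is linear in the bag size. We need no clustering assumption, and the dependence on the bag size is a square root. The stability argument is the standard one for regularized ERM \cite{be,cms}, with the range of the loss in place of its Lipschitz constant. Carmon, Livni and Yehudayoff \cite{cly} used the Rademacher complexity of gradients at a fixed point to analyze non-private ERM in general norms. Their sample complexity has an additive term linear in $d$.

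Non-Euclidean private optimization is studied in \cite{afkt,bgn,gllst}. Gu, Shi and Tian \cite{gst} recently reduced the zeroth-order query complexity while keeping the earlier risk bounds. Rank-dependent bounds appear in \cite{sstt,llh,lll}, and adaptation to the growth of the objective in \cite{ald}. All of these assume Lipschitz continuity in a known norm, and depend polynomially on the Lipschitz constant.

Our first lower bound uses the fingerprinting method \cite{buv,dssuv} together with the padding device of \cite{bst}. We apply them to blocks whose number and mass are tuned to the learning curve.

\section{Instance-dependent upper bound via subsampling}\label{sec:upper}
We analyze the algorithm in a setting that also allows unbounded domains. Assumption~\ref{as:bounded} will be reduced to it.

\begin{assumption}[Bounded Differences]\label{as:diff}
The set $\K\subseteq\R^d$ is closed and convex. Each $\ell(\cdot;z)$ is convex and $G$-Lipschitz in $\ell_2$, and for all $z,z'$ and all $\theta,\theta'\in\K$,
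\[
[\ell(\theta;z)-\ell(\theta;z')]-[\ell(\theta';z)-\ell(\theta';z')]\le2M .
\]
The comparator $\theta^*\in\K$ satisfies $\|\theta^*\|_2\le C$.
\end{assumption}

An unbounded example is $\ell(\theta;z)=\|\theta-z\|$ for any seminorm, when the records lie in a set of diameter $M$. The next assumption is a weak form of the restricted Lipschitz continuity of \cite{llh}. It concerns only the target $L$, which is $L(\cdot;\D)$ or $L(\cdot;\cP)$.

\begin{assumption}[Effective Rank]\label{as:rank}
One of the following holds.
\begin{enumerate}
\item[(i)] $k=d$, $Q=I$ and $G_k=0$. This is no restriction.
\item[(ii)] $\K=\R^d$, and there is an orthogonal projection $Q$ of rank $k\ge1$ with $L(\theta+v)\le L(\theta)+G_k\|v\|_2$ for all $\theta$ and all $v\in\ker Q$.
\end{enumerate}
\end{assumption}

The algorithm does not know $Q$, $k$ or $G_k$. We state privacy as $\rho$-zero-concentrated DP ($\rho$-zCDP). The choice $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP.

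\begin{algorithm}[ht]
\caption{Localized Bagging}\label{alg}
\begin{algorithmic}
\STATE {\bf Inputs:} dataset $\D$, bag size $s$, parameters $\rho,M,G,C$
\STATE Set $J=\max\{1,\lceil2\log_2(GCn^2/M)\rceil\}$
\STATE \emph{Empirical mode:} set $m=\lfloor n/s\rfloor$ and $h=J$. Each phase cuts $m$ disjoint bags of size $s$ from a fresh random permutation of $\D$.
\STATE \emph{Population mode:} set $m=\lfloor n/(Js)\rfloor$ and $h=1$. Fix $Jm$ disjoint bags of size $s$, and give $m$ of them to each phase.
\STATE Set $\tau=hM/(2\rho sm^2)$, $\mu_j=2^{j-1}\tau/C^2$, $\sigma_j^2=\tau/\mu_j$ and $c_1=0$
\FOR{$j=1,\dots,J$}
\STATE For each bag $B$ of phase $j$, compute $\theta_j(B)=\arg\min_{\theta\in\K}L(\theta;B)+\mu_j\|\theta-c_j\|_2^2$
\STATE Set $c_{j+1}=\frac1m\sum_B\theta_j(B)+\xi_j$, where $\xi_j\sim\mathcal N(0,\sigma_j^2I)$
\ENDFOR
\STATE {\bf Output:} $\theta^{priv}$, the Euclidean projection of $c_{J+1}$ onto $\K$
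\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:diff}, and for $\rho\le1/2$, Algorithm~\ref{alg} is $\rho$-zCDP. If Assumption~\ref{as:rank} also holds, then the following bounds hold.
\begin{enumerate}
\item[(a)] In empirical mode with $s\le n$,
\[
\E L(\theta^{priv};\D)-L(\theta^*;\D)\le3J\,\Gamma_s(\D)+8J^2\frac{Mks}{\rho n^2}+4G_kC\sqrt d .
\]
\item[(b)] In population mode with $s\le n/J$ and $\D\sim\cP^n$,
\[
\E L(\theta^{priv};\cP)-L(\theta^*;\cP)\le3J\,\Gamma_s(\cP)+8J^3\frac{Mks}{\rho n^2}+4G_kC\sqrt d .
\]
\end{enumerate}
\end{theorem}

The Euclidean norm may be badly matched to the losses, so the proof cannot afford a polynomial dependence on $G$. Privacy rests on a stability bound that does not involve $G$. For $c\in\R^d$ and $\mu>0$, write
\[
\theta(B)=\arg\min_{\theta\in\K}L(\theta;B)+\mu\|\theta-c\|_2^2 .
\]

\begin{lemma}\label{lem:stab}
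If two bags $B,B'$ of size $s$ differ in one record, then $\mu\|\theta(B)-\theta(B')\|_2^2\le M/s$.
\end{lemma}

For utility, the difficulty is that each $\theta(B)$ may overfit its bag. We therefore do not track the risk of the computed points. We track the risk of their \emph{expectation}, which the algorithm never sees.

\begin{lemma}\label{lem:key}
Let $B$ be a bag in either mode, let $L$ be the target, and let $\Gamma$ be its gap at size $s$. Put $u=\E\theta(B)$ and $V=\E\|\theta(B)-u\|_2^2$. Then
\[
\mu V\le\Gamma\qquad\text{and}\qquad L(u)\le L(y)+\mu\|y-c\|_2^2+\Gamma\quad\text{for all }y\in\K .
\]
\end{lemma}

So $u$ is a good point, and the released center is close enough to $u$ for $u$ to serve as the comparator in the next phase. The variance of the bag solutions and the variance of the privacy noise both scale as $1/\mu$, while the next phase multiplies them by $2\mu$. Every phase therefore costs the same amount, whatever the Euclidean scale. The Lipschitz constant only decides when to stop.

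The next lemma relates the gap to familiar quantities.

\begin{lemma}\label{lem:gap}
The gap $\Gamma_s(\cP)$ is nonincreasing in $s$, and
\[
\Gamma_s(\cP)\le\E\sup_{\theta\in\K}\,[L(\theta;\cP)-L(\theta;B)].
\]
Suppose that $g(y;z)$ is a bounded choice of subgradient of $\ell(\cdot;z)$ at $y$, and let $W_y=\E_{z\sim\cP}g(y;z)-\frac1s\sum_{z\in B}g(y;z)$. Then
\[
\Gamma_s(\cP)\le\sup_{y\in\K}\E\sup_{\theta\in\K}\ip{W_y}{\theta}.
\]
If moreover the losses are $\lambda$-strongly convex in some norm, then $\Gamma_s(\cP)\le\sup_y\E\|W_y\|_*^2/(2\lambda)$.
\end{lemma}

The supremum over $y$ is outside the expectation. For example, on the cube $[-1,1]^d$ the gap is at most $s^{-1/2}$ times the largest value over $y$ of the sum of the coordinatewise standard deviations of $g(y;z)$. These deviations may vary with $y$, and the algorithm need not know them.

\begin{corollary}[General norms]\label{cor:norm}
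Let $\K$ be the unit ball of any norm on $\R^d$, and consider convex losses that are $1$-Lipschitz in that norm. Let $N(\beta)$ be the least number of samples with which a non-private learner can guarantee expected excess population risk $\beta$ on this class. There is $J=O(\log(2nd))$ such that, with $N=N(\alpha/(96J))$, excess population risk $\alpha$ is achievable under $(\epsilon,\delta)$-DP whenever
\[
n\ge JN+\frac{17J^{3/2}}{\epsilon}\sqrt{\frac{dN\log(1/\delta)}{\alpha}} .
\]
\end{corollary}

\begin{corollary}[Non-convex losses of finite rank]\label{cor:nonconvex}
Let $\Theta$ be any finite set, and let $\ell(\theta;z)=\ip{\phi(\theta)}{\psi(z)}\in[0,1]$ for known maps $\phi,\psi$ into $\R^k$. Then Theorem~\ref{thm:main} holds over $\Theta$, with $k$ in place of $d$ and $\E\max_\theta[L(\theta;\D)-L(\theta;B)]$ in place of $\Gamma_s(\D)$.
\end{corollary}

\begin{remark}
Algorithm~\ref{alg} solves at most $Jn/s$ non-private strongly convex problems and needs no gradients of its own. Any deterministic solver with objective error $M/n^2$ may be used. Its output is within $\sqrt{M/(\mu s)}$ of the exact minimizer, so the sensitivity at most triples, and Lemma~\ref{lem:key} holds with $\Gamma+M/n^2$. Only the constants change.
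\end{remark}

The proofs for this section are in Appendix~\ref{app:upper}.

\section{Lower bounds}\label{sec:lower}
We first show that the trade-off in Theorem~\ref{thm:main} is optimal. We then show that attaining it requires access to the individual losses.

\subsection{The optimal risk for every learning curve}
Call $r:[1,\infty)\to(0,1]$ \emph{regular} if $r(1)=1$, $r$ is nonincreasing, and $t\,r(t)$ is nondecreasing. Examples are $r(t)=\min\{1,(v/t)^\beta\}$ with $v\ge1$ and $0<\beta\le1$. Define
\[
\mathcal R(r)=\sup_{(\K,\ell)}\ \inf_{\mathcal M}\ \sup_{\D}\ \Big\{\E L(\mathcal M(\D);\D)-\inf_\K L(\cdot;\D)\Big\}.
\]
Here $(\K,\ell)$ satisfies Assumption~\ref{as:bounded} with $M=1$, the algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP, and $\D$ ranges over datasets of size $n$ with $\Gamma_t(\D)\le r(t)$ for all integers $t\ge1$.

\begin{theorem}\label{thm:lower}
Let $d\ge72^2$ and $\delta\le1/(144n)$. For every regular $r$,
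\[
U\lesssim\mathcal R(r)\le\tilde O(U),\qquad\text{where}\quad
U=\min\Big\{1,\ \frac d{n\epsilon},\ \inf_{s\ge1}\max\Big(r(s),\frac{ds}{n^2\epsilon^2}\Big)\Big\}.
\]
\end{theorem}

For $r(t)=\min\{1,(v/t)^\beta\}$ this gives
\[
\mathcal R(r)=\tilde\Theta\Big(\min\Big\{1,\ \frac d{n\epsilon},\ \Big(\frac{vd}{n^2\epsilon^2}\Big)^{\beta/(1+\beta)}\Big\}\Big).
\]

\paragraph{Motivation and main idea}
Split the coordinates into $k$ blocks. A fraction $w$ of the records is divided evenly among the blocks, each record contributing a quadratic loss on its own block. The remaining records have zero loss. Without privacy, the dimension of a block is irrelevant, and the gap at size $t$ is $O(\min\{w,k/t\})$. With privacy, each block needs about $\sqrt{d/k}/\epsilon$ records. The excess risk is therefore of order $w$ when $w\approx\sqrt{kd}/(n\epsilon)$. The two parameters $w$ and $k$ let us place this curve under $r$.

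\subsection{Sampling is not enough}
Call an algorithm \emph{objective-based} if the law of its output depends on $\D$ only through the function $L(\cdot;\D)$. This includes the exponential mechanism with any data-independent regularizer and base measure. It also includes output perturbation, objective perturbation, and full-batch noisy gradient descent without per-record clipping.

\begin{theorem}\label{thm:objective}
Let $2\le p\le\infty$ and $1/p+1/q=1$. Let $\K$ be the $\ell_p$ unit ball, and let $\ell(\theta;z)=-\ip\theta z$ with $\|z\|_q\le1$. Suppose that $2\le n\le d^{1-1/p}$ and $\delta\le d^{-1/p}/4$. Then every objective-based $(1,\delta)$-DP algorithm has expected excess risk at least $1/8$ on some dataset with $\Gamma_s(\D)=0$ for all $s$.
\end{theorem}

On these datasets, Theorem~\ref{thm:main} reaches any constant accuracy with $\tilde O(\sqrt d)$ records. For fixed finite $p$ it does so on \emph{all} datasets, because $\Gamma_s\le2s^{-1/p}$ (see the proof of Corollary~\ref{cor:norm}). The factor $d^{1-1/p}$ in the bounds for sampling mechanisms therefore cannot be removed by a better regularizer or a better analysis.

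The proofs for this section are in Appendix~\ref{app:lower}.

\appendix
\section{Conclusion and limitation}
We determined, up to logarithms, the best private excess empirical risk that follows from the dimension and the learning curve of a bounded convex problem.

This optimality is over all problems with a given curve. It is not a claim about each fixed geometry, where more information is available. On the Euclidean ball, the curve $s^{-1/2}$ yields $(d/(n\epsilon)^2)^{1/3}$, whereas the Lipschitz constant yields the optimal $\sqrt d/(n\epsilon)$. We do not know whether, in every norm, the worst-case Rademacher complexity at sample size $n^2\epsilon^2/d$ is achievable. Our lower bounds are stated for empirical risk, the logarithmic factors are not optimized, and non-convex losses are covered only through their rank.

\section{Preliminary}
All maps are assumed measurable, and $\ell(\theta;\cdot)$ is assumed $\cP$-integrable. We use three standard facts.

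\paragraph{Concentrated privacy \cite{bs}.} An algorithm is $\rho$-zCDP if, on neighboring datasets, the R\'enyi divergence of each order $\lambda>1$ between its outputs is at most $\rho\lambda$. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameter adds under adaptive composition and is preserved by post-processing.A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. For $\rho=\epsilon^2/(9\log(1/\delta))$ the first parameter is at most $\epsilon$, and $\rho\le1/2$.

\paragraph{The exponential mechanism \cite{bst,gll}.} If $f$ is convex on a convex body in $\R^d$ and $\theta$ has density proportional to $e^{-\beta f}$ on that body, then $\E f(\theta)-\inf f\lesssim d/\beta$. For losses in $[0,1]$, taking $f=L(\cdot;\D)$ and $\beta=n\epsilon/2$ is $(\epsilon,0)$-DP.

\paragraph{John's theorem.} Let $\mathbb B$ be the Euclidean unit ball. Every convex body in $\R^d$ has an affine image lying between $\mathbb B$ and $d\,\mathbb B$. An origin-symmetric body has a linear image lying between $\mathbb B$ and $\sqrt d\,\mathbb B$.

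\section{Omitted proofs for Section~\ref{sec:upper}}\label{app:upper}
Empirical mode samples without replacement, so we begin with a comparison. It adapts Hoeffding's classical comparison of the two sampling schemes.

\begin{lemma}\label{lem:compare}
Suppose that either $B\sim\cP^t$ with $t\ge s$, or $\cP=\D$ and $B$ is given by a uniformly random $s$-subset of the indices of $\D$. Then every bounded rule $A$ satisfies
\[
L(\E A(B);\cP)-\E L(A(B);B)\le\Gamma_s(\cP).
\]
\end{lemma}
\begin{proof}
We construct $B'\sim\cP^s$ such that, given $B$, each entry of $B'$ is uniform on $B$. In the first case, take $s$ distinct positions of $B$ in random order. In the second case, order the subset randomly as $i_1,\dots,i_s$. Independently draw $s$ uniform elements of $[n]$, and replace every occurrence of the $a$-th distinct value by $i_a$. The result has the law of $s$ independent uniform indices.

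In both cases $\E[L(\theta;B')\mid B]=L(\theta;B)$ for every $\theta$. The rule $A'(B')=\E[A(B)\mid B']$ takes values in $\K$ and has the same mean as $A(B)$. By Jensen's inequality,
\[
\E L(A'(B');B')\le\E L(A(B);B')=\E L(A(B);B).
\]
Now apply Definition~\ref{def:gap} to $A'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}
Let $F,F'$ be the two regularized objectives, with minimizers $\theta,\theta'$. Strong convexity gives
\[
F(\theta')-F(\theta)\ge\mu\|\theta-\theta'\|_2^2,\qquad F'(\theta)-F'(\theta')\ge\mu\|\theta-\theta'\|_2^2 .
\]
Add these inequalities. Since $F-F'=(\ell(\cdot;z)-\ell(\cdot;z'))/s$, Assumption~\ref{as:diff} bounds the left side by $2M/s$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
The point $\theta(B)$ lies within $G/\mu$ of the projection of $c$ onto $\K$, so the rule $B\mapsto\theta(B)$ is bounded. By Definition~\ref{def:gap} or Lemma~\ref{lem:compare},
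\[
L(u)\le\E L(\theta(B);B)+\Gamma .
\]
Also $\E\|\theta(B)-c\|_2^2=\|u-c\|_2^2+V$. For fixed $y\in\K$, use the optimality of $\theta(B)$ and the identity $\E L(y;B)=L(y)$ to get
\begin{align*}
L(u)+\mu\|u-c\|_2^2+\mu V
&\le\E\big[L(\theta(B);B)+\mu\|\theta(B)-c\|_2^2\big]+\Gamma\\
&\le L(y)+\mu\|y-c\|_2^2+\Gamma .
\end{align*}
Taking $y=u$ gives the first claim. Dropping two nonnegative terms on the left gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\paragraph{Privacy Guarantee:}
The assignment of indices to bags is independent of the data, and we may treat it as public. Given $c_j$, a record affects at most one bag of phase $j$. By Lemma~\ref{lem:stab}, the average in that phase has squared sensitivity at most $M/(\mu_jsm^2)$. The phase is therefore zCDP with parameter
\[
\frac{M}{2\mu_j\sigma_j^2sm^2}=\frac{M}{2\tau sm^2}=\frac\rho h .
\]
In empirical mode we compose $h=J$ phases. In population mode at most one phase reads the changed record. The earlier phases do not depend on it, and the later ones are post-processing once the other records are fixed. Both modes are $\rho$-zCDP.

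\paragraph{Utility Guarantee:}
Conditional on $c_j$, each bag of phase $j$ has the law required in Lemma~\ref{lem:key}. Let $u_j$ and $V_j$ be the quantities of that lemma for $(c,\mu)=(c_j,\mu_j)$. Define the comparators
\[
y_0=\theta^*,\qquad y_j=u_j+(I-Q)\xi_j\quad(1\le j\le J).
\]
They lie in $\K$ in both cases of Assumption~\ref{as:rank}. Since $\E\|\xi_j\|_2\le\sigma_j\sqrt d$, Lemma~\ref{lem:key} with $y=y_{j-1}$ gives
\begin{equation}\label{eq:step}
\E L(y_j)\le\E L(y_{j-1})+\mu_j\E\|y_{j-1}-c_j\|_2^2+\Gamma+G_k\sigma_j\sqrt d .
\end{equation}

We bound the quadratic terms. The first is $\mu_1\|y_0-c_1\|_2^2\le\tau$. For $j\ge1$,
\[
c_{j+1}-y_j=\frac1m\sum_B(\theta_j(B)-u_j)+Q\xi_j .
\]
By convexity of the squared norm, the average has conditional second moment at most $V_j$. This needs no independence between the bags. The noise is centered and independent of the bags, and $\mu_{j+1}=2\mu_j$. Hence
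\begin{equation}\label{eq:dist}
\mu_{j+1}\E\|y_j-c_{j+1}\|_2^2\le2\mu_j\big(\E V_j+k\sigma_j^2\big)\le2\Gamma+2k\tau .
\end{equation}

For the last step, note that $\tau\ge M/n^2$, because $2\rho\le1$ and $sm^2\le n^2$. The choice of $J$ then gives $\mu_{J+1}=2^J\tau/C^2\ge G^2/\tau$. Projection does not increase the distance to $y_J$, so
\begin{equation}\label{eq:last}
L(\theta^{priv})-L(y_J)\le G\|c_{J+1}-y_J\|_2\le\mu_{J+1}\|c_{J+1}-y_J\|_2^2+\frac\tau4 .
\end{equation}

Sum \eqref{eq:step} over $j$, add the expectation of \eqref{eq:last}, and apply \eqref{eq:dist}. Since $\sum_j\sigma_j=C\sum_j2^{-(j-1)/2}\le4C$,
\[
\E L(\theta^{priv})-L(\theta^*)\le3J\Gamma+\Big(2Jk+\frac54\Big)\tau+4G_kC\sqrt d .
\]
The middle term is at most $4Jk\tau$. In empirical mode $m\ge n/(2s)$, so $\tau\le2JMs/(\rho n^2)$. In population mode $m\ge n/(2Js)$, so $\tau\le2J^2Ms/(\rho n^2)$. This proves (a) and (b). \qed

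\subsection{Proof of Lemma~\ref{lem:gap}}
Monotonicity is the first case of Lemma~\ref{lem:compare}. The uniform deviation bound follows from $L(\E A(B);\cP)\le\E L(A(B);\cP)$.

For the other bounds, fix $A$ and put $y=\E A(B)$ and $\Delta=A(B)-y$. The point $y$ does not depend on $B$. Allowing $\lambda=0$, the subgradient inequality gives
\[
L(y;B)-L(A(B);B)\le-\frac1s\sum_{z\in B}\ip{g(y;z)}\Delta-\frac\lambda2\|\Delta\|^2 .
\]
Take expectations and use $\E\Delta=0$:
\begin{equation}\label{eq:linear}
L(y;\cP)-\E L(A(B);B)\le\E\Big[\ip{W_y}\Delta-\frac\lambda2\|\Delta\|^2\Big].
\end{equation}
For $\lambda=0$ the right side equals $\E\ip{W_y}{A(B)}$, because $\E W_y=0$. For $\lambda>0$, maximize over $\Delta$ inside the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Reduction to Lipschitz losses.}
We may assume that $\K$ is not a point. Work in its affine hull, and apply John's theorem so that $\mathbb B\subseteq\K\subseteq d\,\mathbb B$. Let $t=1/(2n^2)$ and $\K'=(1-t)\K$, so that $\K'+t\mathbb B\subseteq\K$.

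For distinct $x,y\in\K'$, the point $y'=y+t(y-x)/\|y-x\|_2$ is in $\K$. Convexity along the line gives
\[
\frac{\ell(y;z)-\ell(x;z)}{\|y-x\|_2}\le\frac{\ell(y';z)-\ell(y;z)}t\le\frac Mt .
\]
Thus Assumption~\ref{as:diff} holds on $\K'$ with $G=2Mn^2$ and $C=d$, and $J\lesssim\Lambda$. Passing to $\K'$ does not increase the gap. It raises the optimal value by at most $tM$, because $L((1-t)\theta)\le(1-t)L(\theta)+tL(0)$.

\paragraph{Choice of the bag size.}
Let $S$ consist of $n$ and the powers of two below $n$, so that $|S|\lesssim\Lambda$. Let $\rho=\epsilon^2/(9\log(1/\delta))$. For each $s\in S$, run Algorithm~\ref{alg} on $\K'$ in empirical mode with privacy parameter $\rho/(2|S|)$.

The vector of empirical risks of the $|S|$ outputs has sensitivity $M\sqrt{|S|}/n$. Add Gaussian noise of variance $|S|M^2/(\rho n^2)$ to each entry, and return the output with the smallest noisy value. The whole procedure is $\rho$-zCDP. The selection costs at most twice the expected $\ell_2$ norm of the noise, which is at most $2|S|M/(n\sqrt\rho)$.

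For each $s\le n$ there is $s'\in S$ with $s\le s'\le2s$, and $\Gamma_{s'}\le\Gamma_s$. Theorem~\ref{thm:general}(a) applied to $s'$, with case (i) of Assumption~\ref{as:rank}, completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:norm} and~\ref{cor:nonconvex}}
For Corollary~\ref{cor:norm}, let $\zeta_1,\zeta_2,\dots$ be independent uniform signs and define
\[
R_s=\max_{\|g_1\|_*,\dots,\|g_s\|_*\le1}\E\Big\|\frac1s\sum_{i=1}^s\zeta_ig_i\Big\|_* .
\]
Lemma~\ref{lem:gap} and symmetrization give $\Gamma_s\le2R_s$. When the dual norm is $\ell_q$ with $q\le2$, Jensen's inequality gives $\E\|\sum_i\zeta_ig_i\|_q^q\le\sum_j(\sum_ig_{ij}^2)^{q/2}\le s$, so $R_s\le s^{-1/p}$.

We recall the standard argument that every learner with $s$ samples has excess risk at least $R_s/8$. Repeat each of the $s$ maximizing vectors eight times to get $g_1,\dots,g_{8s}$. Let $\cP_\zeta$ be uniform on the linear losses $\ip{\zeta_ig_i}\cdot$. A sum of eight signs is symmetric and has mean absolute value at least $2$. By Jensen's inequality, the expected optimal value is therefore at most $-2sR_s/(8s)$.

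Even if the learner is told which indices were sampled, it sees at most $s$ signs, and the other signs remain centered. Its expected risk is thus at least $-sR_s/(8s)$. The difference is $R_s/8$.

For $s=N$ we conclude that $3J\Gamma_s\le48J\cdot\alpha/(96J)=\alpha/2$. In John position, Assumption~\ref{as:diff} holds with $G=1$, $C=\sqrt d$ and $M=2$. The second term of Theorem~\ref{thm:general}(b) is $144J^3dN\log(1/\delta)/(n\epsilon)^2$, which is at most $\alpha/2$ by the condition on $n$.

For Corollary~\ref{cor:nonconvex}, apply Theorem~\ref{thm:main} to the linear losses $\ip\cdot{\psi(z)}$ on the convex hull of $\phi(\Theta)$. The optimal value and the uniform deviation are the same on this hull as on $\Theta$. Write the output as a convex combination of the points $\phi(\theta)$ by a data-independent rule, and sample $\theta$ from that combination. This preserves privacy and the expected risk. \qed

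\section{Omitted proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{A fingerprinting lemma}
The following argument is standard \cite{dssuv}. We include it to fix the constants.

\begin{lemma}\label{lem:fp}
Let $1\le N\le\sqrt b/(72\epsilon)$ and $\delta\le1/(144N)$. Draw $\nu$ uniformly from $[-1,1]^b$. Given $\nu$, draw $x_1,\dots,x_N\in\{\pm1\}^b$ independently from the product distribution with mean $\nu$, and let $\bar x$ be their average. If $\theta$ is an $(\epsilon,\delta)$-DP function of $x_1,\dots,x_N$ with $\|\theta\|_2\le\sqrt b$, then $\E\|\theta-\bar x\|_2^2\ge b/6$.
\end{lemma}
\begin{proof}
Let $Z_i=\ip\theta{x_i-\nu}$ and $f_a(\nu)=\E[\theta_a\mid\nu]$. Differentiating the likelihood gives
\[
\E\Big[\theta_a\sum_i(x_{ia}-\nu_a)\ \Big|\ \nu\Big]=(1-\nu_a^2)\,\partial_af_a(\nu).
\]
Integrate by parts in $\nu_a$ and sum over $a$. This yields $\sum_i\E Z_i=2\E\ip\theta\nu$, and so
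\begin{equation}\label{eq:fp}
\E\ip\theta{\bar x}=\Big(\frac12+\frac1N\Big)\sum_i\E Z_i .
\end{equation}

Let $\theta'$ be the output when $x_i$ is replaced by a conditionally independent copy, and let $Z_i'=\ip{\theta'}{x_i-\nu}$. Then $\E Z_i'=0$ and $\E(Z_i')^2\le b$. The positive and negative parts of $Z_i'$ therefore have equal means, each at most $\sqrt b/2$. Both $|Z_i|$ and $|Z_i'|$ are at most $2b$, so privacy gives
\[
\E(Z_i)_+\le e^\epsilon\E(Z_i')_++2b\delta,\qquad\E(Z_i)_-\ge e^{-\epsilon}\E(Z_i')_--2b\delta .
\]
Hence $\E Z_i\le2\epsilon\sqrt b+4b\delta$. By \eqref{eq:fp},
\[
\E\ip\theta{\bar x}\le3N\epsilon\sqrt b+6N\delta b\le b/12 .
\]
Finally $\E\|\bar x\|_2^2\ge\E\|\nu\|_2^2=b/3$, so $\E\|\theta-\bar x\|_2^2\ge b/3-2b/12=b/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Upper bound.}
The bound $1$ is trivial, and the exponential mechanism gives $O(d/(n\epsilon))$. If $s>n$, then $ds/(n\epsilon)^2\ge d/(n\epsilon)$. If $s\le n$, apply Theorem~\ref{thm:main} at $\lceil s\rceil$. Its last term is dominated, because $r(s)\ge1/s$ implies $\max(r(s),ds/(n\epsilon)^2)\ge1/(n\epsilon)$.

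\paragraph{A curve below $r$.}
Let $\kappa=\max\{1,(Un\epsilon)^2/d\}$. Then $1\le\kappa\le d$ and $U\le\sqrt{\kappa d}/(n\epsilon)$. We claim that
\begin{equation}\label{eq:below}
\min\{U,\kappa/t\}\le r(t)\qquad\text{for all }t\ge1 .
\end{equation}
If $\kappa=1$, this follows from $r(t)\ge1/t$. Otherwise let $s_0=\kappa/U>1$. For $1\le t<s_0$ we have $dt/(n\epsilon)^2<U$, so the definition of $U$ forces $r(t)\ge U$. For $t\ge s_0$, monotonicity of $t\,r(t)$ then gives $t\,r(t)\ge s_0U=\kappa$.

\paragraph{The instance.}
Set
\[
k_0=\max\{1,\lfloor\kappa/72^2\rfloor\},\quad b=\lfloor d/k_0\rfloor,\quad k=\min\{k_0,n\},\quad
N=\min\Big\{\Big\lfloor\frac nk\Big\rfloor,\Big\lfloor\frac{\sqrt b}{72\epsilon}\Big\rfloor\Big\}.
\]
Then $b\ge72^2$ and $N\ge1$. Let $w=kN/n$. If $N=\lfloor n/k\rfloor$, then $w\ge1/2$. Otherwise $k=k_0$, and the inequalities $b\ge d/(2k_0)$ and $k_0\ge\kappa/(2\cdot72^2)$ give
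\[
w\ge\frac{k_0\sqrt b}{144\,n\epsilon}\ge\frac{\sqrt{\kappa d}}{144^2\,n\epsilon}.
\]
In both cases $w\ge U/144^2$. So $a=10^{-6}U/w$ is at most $1/14$.

Let $\K=\{(\theta_1,\dots,\theta_k):\theta_j\in\R^b,\ \|\theta_j\|_2\le\sqrt b\}$, which has dimension at most $d$. A record is either $\bot$, with zero loss, or a pair $(j,x)\in[k]\times\{\pm1\}^b$, with
\[
\ell(\theta;(j,x))=\frac a{4b}\|\theta_j-x\|_2^2\in[0,a].
\]
We use datasets with exactly $N$ records in each block $j$ and all other records equal to $\bot$.

\paragraph{Its learning curve.}
Fix such a dataset and a bag size $t$. Since $L(\cdot;\D)\le aw$ and the losses are nonnegative, $\Gamma_t\le aw\le U$.

For the second bound, fix a rule and a block $j$. Let $y$ be the mean of the rule's $j$-th component, and let $\Delta$ be the deviation of that component from $y$. Let $T$ be the number of records of block $j$ in the bag. It is binomial with $t$ trials and success probability $\pi=N/n$. Put
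\[
H_B(\theta_j)=\frac1t\sum_{(j,x)\in B}\|\theta_j-x\|_2^2,\qquad W=\E\nabla H_B(y)-\nabla H_B(y).
\]
Expanding the square as in \eqref{eq:linear}, block $j$ contributes to the gap exactly
\[
\frac a{4b}\,\E\Big[\ip W\Delta-\frac Tt\|\Delta\|_2^2\Big].
\]
Each gradient $2(y-x)$ has norm at most $4\sqrt b$, so $\E\|W\|_2^2\le16b\pi/t$. We split the expectation into two events.
\begin{itemize}
\item If $T\ge\pi t/2$, the bracket is at most $\|W\|_2^2/(2\pi)$. This event contributes at most $8b/t$.
\item If $T<\pi t/2$, then $\|W\|_2\le6\pi\sqrt b$ and $\|\Delta\|_2\le2\sqrt b$, so the bracket is at most $12\pi b$. By Chebyshev's inequality the event has probability at most $4/(\pi t)$. It contributes at most $48b/t$.
\end{itemize}
Summing over blocks gives $\Gamma_t\le14ak/t\le\kappa/t$. By \eqref{eq:below}, all of our datasets satisfy $\Gamma_t\le r(t)$ for every $t$.

\paragraph{Its private risk.}
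Generate the blocks independently as in Lemma~\ref{lem:fp}, and let $\bar x_j$ be the average in block $j$. Given the other blocks, the component $\theta_j$ of a private output is an $(\epsilon,\delta)$-DP function of block $j$. The expected excess risk is therefore
\[
\frac{aN}{4bn}\sum_{j=1}^k\E\|\theta_j-\bar x_j\|_2^2\ge\frac{aw}{24}=\frac{10^{-6}}{24}\,U .
\]
Some dataset in the support attains at least this value. \qed

\subsection{Proof of Theorem~\ref{thm:objective}}
Let $a=d^{-1/q}/2$. For $\zeta\in\{\pm1\}^d$, let $\D_\zeta$ consist of $n$ copies of $a\zeta$. Every bag has the same loss function as $\D_\zeta$, so $\Gamma_s(\D_\zeta)=0$. The optimal value is $-\|a\zeta\|_q=-1/2$.

Suppose that $\zeta^+$ and $\zeta^-$ differ only in coordinate $j$, where they equal $1$ and $-1$. Let $v=a(\zeta^++\zeta^-)/2$. Consider the two datasets that consist of $n-1$ copies of $nv/(n-1)$ and one record $\pm nae_j$. All of these records are in the $\ell_q$ unit ball. The two datasets are neighbors, and they have the same loss functions as $\D_{\zeta^+}$ and $\D_{\zeta^-}$. The outputs of an objective-based algorithm on $\D_{\zeta^+}$ and $\D_{\zeta^-}$ are therefore $(1,\delta)$-indistinguishable.

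Write $\E^\pm$ for expectation over these two outputs. For any function $X$ of the output with values in $[0,1]$, privacy gives $\E^+X\le e\,\E^-X+\delta$. Rearranging,
\[
\E^+X-\E^-X\le\frac{e-1}{e+1}(\E^+X+\E^-X)+\frac{2\delta}{e+1}\le\frac12(\E^+X+\E^-X)+\delta .
\]
Apply this to the positive part of $\theta_j$, and apply it with the two outputs exchanged to the negative part. Averaging over a uniform $\zeta$ gives
\[
\E[\zeta_j\theta_j]\le\tfrac12\E|\theta_j|+\delta .
\]
Sum over $j$ and use $\|\theta\|_1\le d^{1/q}$:
\[
\E\ip\theta{a\zeta}\le\frac14+\frac{\delta d^{1/p}}2\le\frac38 .
\]
The average excess risk is at least $1/8$, so some $\D_\zeta$ has the required property. \qed

\end{document}
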